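\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Pd}{P_e^{\mathrm{d}}}
\newcommand{\Pc}{P_e^{\mathrm{clip}}}
\newcommand{\Pf}{P_e^{\mathrm{fb}}}
\newcommand{\Pw}{P_e^{\infty}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Near-Optimal One Dimensional Signaling for Gaussian MAC Networks with Any Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a binary source by $N$ sensors with conditionally independent observations that share a Gaussian multiple access channel (MAC). We construct a design in which each sensor sends a compressed log-likelihood ratio in a single channel use. Its error probability is within a constant factor of the minimum over schemes of any dimension, including feedback schemes in which the energy of a sensor is capped by a function of its own observation. Under individual energy constraints, the factor depends only on an assumed bound on the local log-likelihood ratios, and not on $N$, the energies, the noise or the prior. Under a total energy constraint no such bound is needed, and the factor depends only on the total signal to noise ratio and the prior. With these two fixed, the ratio to the best scheme without feedback tends to one as the error probability tends to zero, and we find the exact asymptotics of that probability. For binary symmetric sensors with individual constraints, we give an explicit allocation with a bound on its relative excess error. Finally, we show that with four highly reliable sensors, orthogonal signaling can beat every one dimensional constellation by an arbitrarily large factor.
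\end{abstract}

\begin{IEEEkeywords}
Distributed detection, multiple access channel, constellation design, power allocation, converse bounds, error probability, feedback.
\end{IEEEkeywords}

\section{Introduction}
When wireless sensors report on an event over a shared channel, the fusion center receives the sum of their signals in noise. The designer must decide what each sensor sends, how much of its energy it spends, and how many signal dimensions the network occupies. We study these choices when the goal is to minimize the probability of a wrong decision.

Most earlier work fixes a family of schemes and evaluates an error exponent or a proxy. Sending log-likelihood ratios or types attains the centralized exponent when the channel noise is asymptotically negligible \cite{LiuSayeed,Mergen}, and \cite{CohenLeshem} gives finite sample bounds for a censoring scheme. When the total energy is fixed, the noise affects the exponent. Particular sensor mappings are analyzed in this regime in \cite{LiDai,ConstMod}, and \cite{LiEvansDey} shows that tuning the mapping improves the exponent. In \cite{Bounded}, optimizing over all mappings is described as intractable even for the deflection coefficient.

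The closest work is that of Sardellitti, Takahara and Alajaji \cite{STA}, which follows their study of rotated constellations \cite{STAnoma}. They minimize the true error probability over one dimensional constellations for two binary symmetric sensors with individual power constraints. They find that the noisier sensor should sometimes leave part of its power unused, and in their simulations the optimal constellation outperforms orthogonal signaling. They propose the $N$ sensor problem as future work.

We solve that problem up to a factor in error probability that does not depend on $N$. Our results also allow general observations, and competing schemes of any dimension. Under individual constraints we assume bounded log-likelihood ratios, and we show that the factor must depend on the bound. Under a total constraint this assumption is not needed, and the design is asymptotically exactly optimal among schemes without feedback. For binary symmetric sensors, the back-off found in \cite{STA} takes a simple form: each amplitude is proportional to the log-odds of the sensor being correct, clipped at its power limit. To our knowledge, no earlier converse for heterogeneous networks over this channel matches an achievable error probability to within a constant factor.

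The proofs use several known ideas. The design minimizes a Chernoff bound, in the spirit of \cite{GJN}, and the prefactors come from exponential tilting as in \cite{BahadurRao}. Clipped likelihood ratios originate in robust testing \cite{Huber}. In differentially private testing, they were combined with coupling lower bounds \cite{ASZ} to determine the sample complexity up to a constant \cite{CKMSU}. Our converse also uses a coupling, but it must control the error probability itself, and an average energy constraint does not limit individual signal values. We build the coupling from the optimality conditions of the design, and then apply an inequality of Feige \cite{Feige} that needs only first moments.

Section~\ref{model} sets up the model, and Section~\ref{summary} describes the design and the results, which are proved in Section~\ref{proofs}. Section~\ref{ortho} treats orthogonal signaling, and Section~\ref{concl} lists open questions.

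\section{System Model}\label{model}
\subsection{Source and Sensors}
The source $X\in\{0,1\}$ has prior probabilities $p_0,p_1>0$, and $\pmin\triangleq\min(p_0,p_1)$. Sensor $i\in\{1,\dots,N\}$ observes $X_i$, which has law $P_i$ if $X=0$ and law $Q_i$ if $X=1$. The observations are independent given $X$, with joint laws $P=\prod_iP_i$ and $Q=\prod_iQ_i$. We assume throughout that $P_i$ and $Q_i$ are distinct and mutually absolutely continuous. Let
\[
L_i\triangleq\ln\frac{dQ_i}{dP_i},\qquad \rho_i\triangleq p_0P_i+p_1Q_i .
\]
For a function $f$ of $X_i$, we write $\|f\|^2=\int|f|^2d\rho_i$ and $\osc f=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$.

\subsection{Channel Model}
A scheme of dimension $n$ produces the outputs
\[
R_j=\sum_{i=1}^N f_{i,j}(X_i,R_1,\dots,R_{j-1})+Z_j,\qquad j=1,\dots,n,
\]
where the $Z_j$ are standard Gaussian, independent of each other and of the source and observations. Energies are therefore measured in units of the noise variance. We require functions $r_i\ge0$ such that $\sum_jf_{i,j}(x,y_1,\dots,y_{j-1})^2\le r_i(x)^2$ for all $x$ and $y$, and we impose one of the following, with positive budgets:
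\[
\text{individual constraints: }\ \|r_i\|^2\le\En_i\ \text{ for all } i;\qquad
\text{total constraint: }\ \sum_i\|r_i\|^2\le\En .
\]
Without feedback, sensor $i$ sends a vector $f_i(X_i)\in\mathbb{R}^n$, and these are the usual average energy constraints. With feedback, the energy allowance of a sensor may depend on its observation but not on the channel outputs.

\subsection{Detection}
The fusion center may use any decision rule. We denote the infimum of the error probability by $P_e^{\mathrm{1D}}$ over schemes with $n=1$, by $\Pw$ over schemes of any dimension without feedback, and by $\Pf$ over all schemes. Thus $\Pf\le\Pw\le P_e^{\mathrm{1D}}$. Below, $Z$ is a standard Gaussian variable independent of everything else, with density $\varphi$ and distribution function $\Phi$.

\section{Summary of Main Results}\label{summary}
Consider $\alpha\in(0,1)$, $\beta=1-\alpha$, $\theta\ge0$, and real functions $g_i$ satisfying $\|g_i\|^2\le\theta^2\En_i$ for all $i$, or $\sum_i\|g_i\|^2\le\theta^2\En$, according to the constraint. Define
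\begin{equation}\label{Kdef}
M_{0,i}\triangleq\int e^{\alpha g_i}dP_i,\qquad M_{1,i}\triangleq\int e^{-\beta g_i}dQ_i,\qquad
K\triangleq p_0^\beta p_1^\alpha e^{\alpha\beta\theta^2/2}\prod_iM_{0,i}^\beta M_{1,i}^\alpha .
\end{equation}
Choose $(\alpha,\theta,g_1,\dots,g_N)$ to minimize $K/(\alpha\beta)$, with $\int g_i\,d\rho_i=0$. For fixed $\alpha$ this is a convex problem. In \emph{the design}, sensor $i$ sends $g_i(X_i)/\theta$ in one channel use, and the output is compared to the best threshold. Its error probability is $\Pd$.

Proposition~\ref{kkt} shows that, for a constant $\kappa_i\ge0$, the value of $g_i$ is the unique solution of
\begin{equation}\label{compander}
\kappa_ig_i=\frac{\pi_i\,e^{-\beta g_i}}{p_1M_{1,i}}-\frac{(1-\pi_i)\,e^{\alpha g_i}}{p_0M_{0,i}},\qquad \pi_i\triangleq\Pr(X=1\mid X_i).
\end{equation}
Hence $g_i$ increases with $L_i$. A sensor with energy to spare has $\kappa_i=0$ and sends $L_i/\theta$ plus a constant. The other sensors send a compressed version of it.

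For binary symmetric sensors we also analyze an explicit rule. Let $X_i$ differ from $X$ with probability $\epsilon_i\in(0,\frac12)$, and put
\[
\ell_i\triangleq\tfrac12\ln\frac{1-\epsilon_i}{\epsilon_i},\qquad
A_i\triangleq\tfrac12\sqrt{\frac{\En_i}{q_i(1-q_i)}},\qquad q_i\triangleq\Pr(X_i=1).
\]
Then $2A_i$ is the largest spacing that sensor $i$ can afford between its two points. (The power formula of \cite{STA} has $p_1$ in place of $q_i$, which only changes the value of $A_i$.) The \emph{clipped allocation} uses zero mean constellations with spacings $2a_i$, where
\begin{equation}\label{clip}
a_i=\min\Big(A_i,\frac{\ell_i}{\lambda}\Big),\qquad
\lambda=\sum_iA_i\tanh\big((\ell_i-\lambda A_i)^+\big).
\end{equation}
The sum is continuous and non-increasing in $\lambda$ and positive at zero, so there is a unique solution $\lambda>0$. After removing a known offset, the output is $\sum_ia_i(2X_i-1)+Z$. It is compared to $y^*\triangleq\ln(p_0/p_1)/(2\lambda)$, and the resulting error probability is $\Pc$.

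Table~\ref{tab} lists the guarantees. Each holds for every $N$, and the sensors need not be identical.

\begin{table}[htbp]
\caption{Optimality Guarantees}\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{||c||c|c|c|c||}
\hline\hline
Setting&Observations&Constraint&Guarantee&$C$ depends only on\\\hline\hline
A&$\osc L_i\le w$&either&$\Pd\le C\,\Pf$&$w$\\\hline
B&arbitrary&total&$\Pd\le C\,\Pf$ and $\Pd\le\big(1+C/\sqrt{\ln(1/\Pw)}\big)\Pw$&$\En,\ \pmin$\\\hline
C&binary symmetric&individual&$\Pc\le\big(1+C\min(\lambda,\lambda^{-1},\max_ia_i)\big)\Pf$&$\min_i\epsilon_i,\ \pmin$\\\hline\hline
\end{tabular}
\end{table}

\section{Proof of Main Results}\label{proofs}
Propositions~\ref{kkt}--\ref{smooth} give the optimality conditions of the design, a bound that every scheme obeys, and an estimate for sums of independent variables. Theorem~\ref{main} combines them into the constant factor result. Theorems~\ref{total} and~\ref{binary} then sharpen it in Settings B and C.

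\subsection{Optimality Conditions and Basic Bounds}
Define the probability measures
\[
d\mu_i\triangleq e^{\alpha g_i}dP_i/M_{0,i},\qquad d\nu_i\triangleq e^{-\beta g_i}dQ_i/M_{1,i},\qquad \mu\triangleq\prod_i\mu_i,\qquad\nu\triangleq\prod_i\nu_i,
\]
and let
\[
G(u)\triangleq\sum_ig_i(u_i),\qquad
t\triangleq\ln\frac{p_0}{p_1}+\frac{(\alpha-\beta)\theta^2}{2}+\sum_i\ln\frac{M_{0,i}}{M_{1,i}},\qquad
b\triangleq\frac1\alpha-\frac1\beta .
\]

\begin{proposition}\label{kkt}
A minimizer of $K/(\alpha\beta)$ with $\int g_i\,d\rho_i=0$ for all $i$ exists. Any such minimizer has $\theta>0$ and the following properties.
\begin{enumerate}
\item[(a)] $d\nu_i-d\mu_i=\kappa_ig_i\,d\rho_i$ with $\kappa_i\ge0$. Under individual constraints, $\kappa_i>0$ implies $\|g_i\|^2=\theta^2\En_i$. Under the total constraint, $\kappa_i=1/\En$ and $\sum_i\|g_i\|^2=\theta^2\En$.
\item[(b)] $\E_\nu G-\E_\mu G=\sum_i\kappa_i\|g_i\|^2=\theta^2$.
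\item[(c)] $\E_\mu G-t+\alpha\theta^2=b$.
\item[(d)] $\osc g_i\le\osc L_i$. Under the total constraint, also $\osc g_i\le2(\En/\pmin)e^{\En/\pmin}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appkkt}.
\end{IEEEproof}

For $U\sim\mu$ and $V\sim\nu$, put
\[
\xi\triangleq G(U)-t+\alpha\theta^2,\quad \eta\triangleq G(V)-t-\beta\theta^2,\quad
s_0^2\triangleq\theta^2+\Var\xi,\quad s_1^2\triangleq\theta^2+\Var\eta .
\]
By (b) and (c), both $\xi$ and $\eta$ have mean $b$. The choice of $t$ gives
$K=p_0e^{-\alpha t+\alpha^2\theta^2/2}\prod_iM_{0,i}=p_1e^{\beta t+\beta^2\theta^2/2}\prod_iM_{1,i}$, so
\begin{equation}\label{weights}
W_0\triangleq p_0\frac{dP}{d\mu}(U)=Ke^{-\alpha\xi+\alpha^2\theta^2/2},\qquad
W_1\triangleq p_1\frac{dQ}{d\nu}(V)=Ke^{\beta\eta+\beta^2\theta^2/2}.
\end{equation}
Suppose the design decides 1 when $\theta R_1>t+x_0$. Using \eqref{weights}, and shifting the noise by $\alpha\theta$ under $X=0$ and by $-\beta\theta$ under $X=1$, its error probability is
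\begin{equation}\label{designerr}
K\,\E\big[e^{-\alpha Y_0}\mathbf 1\{Y_0>x_0\}\big]+K\,\E\big[e^{\beta Y_1}\mathbf 1\{Y_1\le x_0\}\big],\qquad Y_0\triangleq\xi+\theta Z,\quad Y_1\triangleq\eta+\theta Z.
\end{equation}

The next bound is the adaptive composition property of Gaussian differential privacy \cite{DRS,SmithThakurta}, in the form used for tests in \cite{AwanVadhan}. We include the short proof.

\begin{proposition}\label{twopoint}
For any scheme, let $\psi(u)$ be the probability of deciding 1 when the observation vector is $u$. If $D\ge\sum_{i:u_i\ne v_i}(r_i(u_i)+r_i(v_i))$, then $\psi(v)\le\Phi(\Phi^{-1}(\psi(u))+D)$, and for all $w_0,w_1\ge0$,
\[
w_0\psi(u)+w_1(1-\psi(v))\ge\int\min\{w_0\varphi(z),w_1\varphi(z-D)\}\,dz .
\]
\end{proposition}
\begin{IEEEproof}
Let $\delta_j$ be the total input at time $j$ under $v$ minus that under $u$, for the same past outputs. The triangle inequality gives $\sum_j\delta_j^2\le D^2$ on every output path. Append one more use, ignored by the detector, that makes this an equality. Under $u$, the log-likelihood ratio of the two output laws is $\sum_j\delta_jZ_j-D^2/2$. Successive conditioning gives $\E\exp(x\sum_j\delta_jZ_j-x^2D^2/2)=1$ for all real $x$, so $\sum_j\delta_jZ_j\sim\mathcal N(0,D^2)$. The likelihood ratio thus has the same law as in testing $\mathcal N(0,1)$ against $\mathcal N(D,1)$. Both claims follow from the Neyman--Pearson lemma.
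\end{IEEEproof}

Define $k(x)\triangleq\min(e^{-\alpha x},e^{\beta x})$, and note that $\int k=1/(\alpha\beta)$.

\begin{proposition}\label{smooth}
Let $w\ge1$. Let $Y$ have variance $s^2$ and be a finite sum of independent variables, each of which is Gaussian or confined to an interval of length $w$. Then $\E k(Y)\le C/(1+\alpha\beta s)$. If $\E Y=b$, then also $\E k(Y)\ge c/(1+\alpha\beta s)$. The constants $c,C>0$ depend only on $w$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appsmooth}.
\end{IEEEproof}

\subsection{Settings A and B: Optimality up to a Constant Factor}
\begin{theorem}\label{main}
For each $w\ge1$ there are constants $c,C>0$ such that, under either constraint, every network whose design has $\max_i\osc g_i\le w$ satisfies
\[
\frac{cK}{1+\alpha\beta s_0}\le\Pf\le\Pd\le\frac{CK}{1+\alpha\beta s_0}.
\]
The hypothesis holds if $\max_i\osc L_i\le w$. Under the total constraint, it holds for all observation laws if $w\ge2(\En/\pmin)e^{\En/\pmin}$.
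\end{theorem}
\begin{IEEEproof}
The last two sentences are Proposition~\ref{kkt}(d). In this proof, $c$ and $C$ depend only on $w$ and may change from line to line. Since $g_i$ is centered, $|g_i|\le w$. Also $\mu_i\le e^wP_i$ and $\nu_i\le e^wQ_i$.

\emph{Step 1: The coupling and the upper bound.}
Let $\omega_i=\min(\mu_i,\nu_i)$ have mass $1-\tau_i>0$. Independently for each $i$, draw $I_i\sim\text{Bernoulli}(\tau_i)$. If $I_i=0$, draw $U_i=V_i$ from $\omega_i/(1-\tau_i)$. If $I_i=1$, draw $U_i$ from $(\mu_i-\nu_i)^+/\tau_i$ and $V_i$ from $(\nu_i-\mu_i)^+/\tau_i$. Then $U\sim\mu$ and $V\sim\nu$.

By (a), $g_i(U_i)<0<g_i(V_i)$ when $I_i=1$. Hence $\Delta_i\triangleq g_i(V_i)-g_i(U_i)$ lies in $[0,w]$, and $\E\Delta_i=\kappa_i\|g_i\|^2$. By (b),
\begin{equation}\label{zeta}
\zeta\triangleq\frac{\eta-\xi}{\theta}=\frac1\theta\sum_i\Delta_i-\theta
\quad\text{satisfies}\quad\E\zeta=0,\qquad\E\zeta^2\le\frac{w}{\theta^2}\sum_i\E\Delta_i=w .
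\end{equation}
In particular $s_0\le s_1+\sqrt w\,\theta\le(1+\sqrt w)s_1$. The upper bound now follows from \eqref{designerr} with $x_0=0$ and Proposition~\ref{smooth}.

\emph{Step 2: No scheme separates $U$ from $V$ much better than the design.}
Fix any scheme. Let $d_i=I_i(r_i(U_i)+r_i(V_i))$ and $D=\sum_id_i$. By (a) and the Cauchy--Schwarz inequality,
\[
\E d_i=\kappa_i\int r_i|g_i|\,d\rho_i\le\kappa_i\|r_i\|\|g_i\|.
\]
Put $\chi_i=\theta\|r_i\|-\|g_i\|$ and $H=\frac12\sum_i\kappa_i\chi_i^2$. Then
\[
\E(\theta d_i-\Delta_i)\le\kappa_i\|g_i\|\chi_i\le\tfrac12\kappa_i\|g_i\|^2+H\le w+H .
\]
Under either constraint, (a) gives $\sum_i\kappa_i\theta^2\|r_i\|^2\le\sum_i\kappa_i\|g_i\|^2$, which is the same as $\sum_i\kappa_i\|g_i\|\chi_i\le-H$. Therefore $\sum_i\E(\theta d_i-\Delta_i)\le-H$, and in particular $\E D\le\theta$.

Feige's inequality \cite[Theorem 1]{Feige} states that a sum $\Sigma$ of independent non-negative variables, each with mean at most 1, satisfies $\Pr(\Sigma<\E\Sigma+1)\ge1/13$. Applying it to the variables $(\theta d_i-\Delta_i+w)/(2w+H)$ gives
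\begin{equation}\label{feige}
\Pr\Big(\theta D\le\sum_i\Delta_i+2w\Big)\ge\frac1{13}.
\end{equation}

\emph{Step 3: Conditioning on the disagreements.}
Let $\F$ be generated by all the $I_i$ and by the pairs $(U_i,V_i)$ with $I_i=1$. Then $D$ and $\zeta$ are $\F$-measurable, and the $U_i$ are independent given $\F$. If $\bar g_i$ is the mean of $g_i$ under $\omega_i/(1-\tau_i)$, then $\E[g_i(U_i)|\F]=I_ig_i(U_i)+(1-I_i)\bar g_i$. We have
\[
\E[I_ig_i(U_i)^2]\le w\,\E\Delta_i,\qquad
(1-\tau_i)\bar g_i^2\le\int g_i^2d\omega_i\le e^w\|g_i\|^2,\qquad
\tau_i=\frac{\kappa_i}{2}\int|g_i|\,d\rho_i\le\frac{\kappa_iw}2,
\]
where we used $\omega_i\le e^w\min(P_i,Q_i)\le e^w\rho_i$. Hence
\[
\Var\E[g_i(U_i)|\F]\le2\E[I_ig_i(U_i)^2]+2\tau_i(1-\tau_i)\bar g_i^2\le3we^w\,\E\Delta_i .
\]
Summing over $i$ shows that $y_0\triangleq(b-\E[\xi|\F])/\theta$ has $\E y_0^2\le3we^w$. By Markov's inequality, each of
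\begin{equation}\label{good}
D\le104\,\theta,\qquad\zeta^2\le104\,w,\qquad y_0^2\le312\,we^w,\qquad\Var(\xi|\F)\le104\Var\xi
\end{equation}
fails with probability at most $1/104$. The event $\mathcal G\in\F$ on which \eqref{good} and the inequality in \eqref{feige} all hold has probability at least $1/26$.

\emph{Step 4: The lower bound.}
Let $\delta=\max(D-\theta,\zeta)$, so that $\theta+\delta\ge D$. On $\mathcal G$,
\[
0\le\delta-\zeta=\Big(D-\frac1\theta\sum_i\Delta_i\Big)^+\le\min\Big(\frac{2w}\theta,104\,\theta\Big).
\]
Thus $\theta(\delta-\zeta)\le2w$ and $|\delta|\le C$ on $\mathcal G$. The error probability of the scheme is $P_e=\E[W_0\psi(U)+W_1(1-\psi(V))]$. Apply Proposition~\ref{twopoint} with distance $\theta+\delta$, substitute $z=y+\alpha\theta$, and use \eqref{weights} and \eqref{zeta}:
\begin{align*}
P_e&\ge K\,\E\int\min\big\{e^{-\alpha(\xi+\theta y)}\varphi(y),\ e^{\beta(\xi+\theta y)-\beta\theta(\delta-\zeta)}\varphi(y-\delta)\big\}\,dy\\
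&\ge Ke^{-2w}\,\E\Big[\mathbf 1_{\mathcal G}\int k(\xi+\theta y)\min\{\varphi(y),\varphi(y-\delta)\}\,dy\Big].
\end{align*}
On $\mathcal G$ both $\delta$ and $y_0$ are bounded, so the last minimum is at least $ce^{-(y-y_0)^2}$. Hence
\[
P_e\ge cK\,\E[\mathbf 1_{\mathcal G}\,k(Y)],\qquad Y\triangleq\xi+\theta y_0+\theta Z/\sqrt2 .
\]
Given $\F$, the variable $Y$ is a sum of the kind in Proposition~\ref{smooth}. Its conditional mean is $b$, and on $\mathcal G$ its conditional variance is at most $104s_0^2$. So $\E[k(Y)|\F]\ge c/(1+\alpha\beta s_0)$ on $\mathcal G$, which completes the proof.
\end{IEEEproof}

Steps 1--4 used only that the $g_i$ are feasible and centered, have oscillation at most $w$, and satisfy (a)--(c). We rely on this in Setting C.

\subsection{Setting B: Exact Asymptotics}
\begin{theorem}\label{total}
Under the total constraint, there is a constant $C$ depending only on $\En$ and $\pmin$ such that
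\begin{equation}\label{exact}
\Big(1-\frac C\theta\Big)\Psi\le\Pw\le\Pd\le\Big(1+\frac C\theta\Big)\Psi,\qquad
\Psi\triangleq\frac{K}{\sqrt{2\pi}\,\alpha\beta\,s_0^\beta s_1^\alpha}.
\end{equation}
Moreover, $\Pd\le\big(1+C/\sqrt{\ln(1/\Pw)}\big)\Pw$.
\end{theorem}
\begin{IEEEproof}
Constants now depend only on $\En$ and $\pmin$.

\emph{Step 1: Size of the parameters.}
By Proposition~\ref{kkt}, $|g_i|\le C$, $\mu_i,\nu_i\le C\rho_i$ and $\sum_i\|g_i\|^2=\theta^2\En$. Hence $\theta\le s_0,s_1\le C\theta$. Bounding relative entropy by the $\chi^2$-divergence in each coordinate gives
\[
\mathrm{KL}(\mu\|P)\le\sum_i\Var_{P_i}(e^{\alpha g_i})/M_{0,i}^2\le C\alpha^2\theta^2,
\]
and similarly $\mathrm{KL}(\nu\|Q)\le C\beta^2\theta^2$. Taking expected logarithms in \eqref{weights},
\[
\ln K=\ln p_0+\alpha b-\tfrac12\alpha^2\theta^2-\mathrm{KL}(\mu\|P)=\ln p_1-\beta b-\tfrac12\beta^2\theta^2-\mathrm{KL}(\nu\|Q).
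\]
It follows that $1/\alpha-1/\beta=b\le C+(C\alpha^2-\beta^2/2)\theta^2$. For small $\alpha$ the coefficient of $\theta^2$ is negative, so $\alpha\ge c$. By symmetry $\beta\ge c$. Therefore
\begin{equation}\label{sizes}
|b|\le C,\qquad\ln(1/K)\le C(1+\theta^2).
\end{equation}

\emph{Step 2: Two Gaussian approximations.}
The variable $x=(\xi-b)/\theta$ is a sum of independent centered terms $x_i=x_i(U_i)$ with $|x_i|\le C/\theta$ and $\sum_i\E x_i^2\le C$. Lindeberg's replacement argument gives, for smooth $\phi$,
\begin{equation}\label{lind}
\big|\E\phi(x)-\E\phi(\sqrt{\Var x}\,Z)\big|\le C\sup|\phi'''|\sum_i\E|x_i|^3\le C\sup|\phi'''|/\theta .
\end{equation}
Now let $\phi(y)=e^{-y^2/2}$. We claim that every sum $\Lambda=\sum_i\Lambda_i(U_i)$ of centered scalar or vector terms satisfies
\begin{equation}\label{decor}
|\E[\Lambda\,\phi(x)]|\le C(\E|\Lambda|^2)^{1/2}/\theta .
\end{equation}
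Since $\phi'$ is odd, \eqref{lind} gives $|\E\phi'(x)|\le C/\theta$. The function $\phi_i(y)=\E\phi(x-x_i+y)$ therefore has $|\phi_i'(y)|\le C/\theta$ for $|y|\le\operatorname{ess\,sup}|x_i|$. Thus
\[
|\E[\Lambda_i\phi(x)]|=|\E[\Lambda_i(\phi_i(x_i)-\phi_i(0))]|\le(C/\theta)\,\E[|\Lambda_i||x_i|].
\]
Summing and applying the Cauchy--Schwarz inequality proves \eqref{decor}. The same estimates hold for $(\eta-b)/\theta$.

\emph{Step 3: The upper bound.}
Applying \eqref{lind} to translates of $\varphi$ shows that the density of $Y_j$ is at most $(1+C/\theta)/(\sqrt{2\pi}s_j)$ for $j=0,1$. Take $x_0=\ln(s_1/s_0)$ in \eqref{designerr}. Since $e^{-\alpha x_0}/s_0=e^{\beta x_0}/s_1=s_0^{-\beta}s_1^{-\alpha}$, we obtain $\Pd\le(1+C/\theta)\Psi$.

\emph{Step 4: Comparing a scheme with the design.}
For the lower bound we may assume that $\theta$ exceeds a large constant. Take any feasible $\mathbb R^n$-valued maps $f_i$, and let $F(u)=\sum_if_i(u_i)$. Write $\E_\nu F-\E_\mu F=\theta'\ev$, where $\theta'\ge0$ and $\ev$ is a unit vector. By (a), $\theta'=\En^{-1}\sum_i\int\langle\ev,f_i\rangle g_i\,d\rho_i$. Hence $h_i=f_i-\ev g_i/\theta$ satisfies
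\[
\sum_i\|h_i\|^2\le2\En H/\theta^2,\qquad\text{where now } H\triangleq\theta(\theta-\theta').
\]
In particular $0\le H\le\theta^2$. We have $F(U)-\E_\mu F=x\ev+h$, where $h$ is the centered version of $\sum_ih_i(U_i)$ and $\E|h|^2\le CH/\theta^2$.

Translate the output space so that $\E_\mu F=-\alpha\theta'\ev$ and $\E_\nu F=\beta\theta'\ev$. Let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$, and write $z_1=\langle\ev,z\rangle$. By \eqref{weights}, the joint density of $X=0$ and the output $z$ is
\begin{align*}
J_0(z)&=\E[W_0\,\varphi_n(z+\alpha\theta'\ev-x\ev-h)]\\
&=K\varphi_n(z)\,e^{\alpha^2(\theta^2-\theta'^2)/2-\alpha(b+\theta'z_1)}\,
\E\Big[\phi(x)\exp\Big(\alpha\Omega+\langle z,x\ev+h\rangle-x\langle\ev,h\rangle-\tfrac12|h|^2\Big)\Big],
\end{align*}
where $\Omega=\theta'\langle\ev,h\rangle-(\theta-\theta')x$. Note that $\E\Omega^2\le CH$ and $\theta^2-\theta'^2\ge H$.

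Let $v_0=\E\phi(x)$, which equals $(1+O(1/\theta))\,\theta/s_0$ by \eqref{lind}. Apply Jensen's inequality under the law reweighted by $\phi(x)/v_0$. Under that law, \eqref{decor} shows that $\Omega$ has mean $O(\sqrt H/\theta)$ and that $x\ev+h$ has a mean $\mathbf m_0$ with $|\mathbf m_0|\le C/\theta$. The last two terms in the exponent have mean $O(\sqrt H/\theta)$ by the bound on $\E|h|^2$. Since $cH/2-C\sqrt H/\theta\ge-C'/\theta^2$, we obtain the first of
\begin{align*}
J_0(z)&\ge Ke^{cH-C/\theta^2}\varphi_n(z)\,v_0\,e^{-\alpha(b+\theta'z_1)+\langle z,\mathbf m_0\rangle},\\
J_1(z)&\ge Ke^{cH-C/\theta^2}\varphi_n(z)\,v_1\,e^{\beta(b+\theta'z_1)+\langle z,\mathbf m_1\rangle}.
\end{align*}
The second is the same calculation for $X=1$, with $v_1=(1+O(1/\theta))\,\theta/s_1$ and $|\mathbf m_1|\le C/\theta$.

\emph{Step 5: The lower bound.}
Let $b'=b+\ln(v_1/v_0)$, which is bounded. Then $\min(v_0e^{-\alpha(b+y)},v_1e^{\beta(b+y)})=v_0^\beta v_1^\alpha k(b'+y)$. Bound each $\langle z,\mathbf m_j\rangle$ below by $-|\langle z,\mathbf m_0\rangle|-|\langle z,\mathbf m_1\rangle|$, and integrate out the directions orthogonal to $\ev$ using Jensen's inequality. This gives
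\[
P_e\ge\int\min(J_0,J_1)\ge Kv_0^\beta v_1^\alpha e^{cH-C/\theta^2}\int k(b'+\theta'y)\,\varphi(y)\,e^{-C(1+|y|)/\theta}\,dy .
\]
If $\theta'\ge\theta/2$, use $\varphi(y)e^{-C(1+|y|)/\theta}\ge\varphi(0)(1-y^2/2-C(1+|y|)/\theta)$ together with $\int k(b'+\theta'y)|y|^jdy\le C/\theta^{j+1}$ for $j=0,1,2$. The integral is then at least $(1-C/\theta)/(\sqrt{2\pi}\alpha\beta\theta)$, so $P_e\ge(1-C/\theta)\Psi$.

If $\theta'<\theta/2$, then $H\ge\theta^2/2$, and the range $|y|\le1/\theta$ contributes at least $c/\theta$ to the integral. So $P_e\ge ce^{c\theta^2}\Psi\ge\Psi$ for large $\theta$. This proves \eqref{exact}.

Using Theorem~\ref{main} for bounded $\theta$, we conclude that $\Pd/\Pw\le1+C/(1+\theta)$. Theorem~\ref{main} and \eqref{sizes} also give $\ln(1/\Pw)\le C(1+\theta^2)$, which yields the last claim.
\end{IEEEproof}

\begin{corollary}\label{exponent}
Let all sensors have the same laws $(P_1,Q_1)$, and fix the prior and the total energy $\En$. As $N\to\infty$, both $\Pf$ and $\Pd$ are $\Theta(N^{-1/2}e^{-N\Gamma})$, and $\Pd/\Pw\to1$. Here $\Gamma=\sup_{\alpha,g}\Gamma(\alpha,g)>0$, with
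\[
\Gamma(\alpha,g)\triangleq-\beta\ln\int e^{\alpha g}dP_1-\alpha\ln\int e^{-\beta g}dQ_1-\frac{\alpha\beta\|g\|^2}{2\En}.
\]
\end{corollary}
\begin{IEEEproof}
A small multiple of a bounded $g$ with $\int g\,d(Q_1-P_1)>0$ shows that $\Gamma>0$. By H\"older's inequality, $\Gamma(\alpha,g)\le-\ln\int e^{\alpha L_1}dP_1$, which is bounded and tends to 0 as $\alpha$ tends to 0 or 1. So the supremum is finite and may be restricted to a compact range of $\alpha$ in $(0,1)$.

By (a), the design has $K=p_0^\beta p_1^\alpha\exp(-\sum_i\Gamma(\alpha,g_i))\ge\pmin e^{-N\Gamma}$. Comparing it with choices in which all $g_i$ are equal gives $K=O(e^{-N\Gamma})$. Finally, $\theta^2=O(N)$ by (a) and (d), and $N=O(1+\theta^2)$ by \eqref{sizes}. Thus $s_0=\Theta(\sqrt N)$, and Theorems~\ref{main} and~\ref{total} apply.
\end{IEEEproof}

\subsection{Setting C: Binary Symmetric Sensors}
With $a_i$ and $\lambda$ from \eqref{clip}, define
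\[
m_i\triangleq\tanh(\ell_i-\lambda a_i)\ge0,\qquad\gamma\triangleq\sum_im_i\min(a_i,a_i^3),\qquad\ell\triangleq\max_i\ell_i .
\]
If $m_i>0$ then $a_i=A_i$, and so $\sum_ia_im_i=\lambda$. Since $\lambda a_i\le\ell$, we have
\begin{equation}\label{gamma}
\gamma\le\lambda\min\big(1,\max_ia_i^2\big)\le\min\big(\lambda,\ \ell^2/\lambda,\ \ell\max_ia_i\big)\le\ell .
\end{equation}

For $a>0$ and $u\in[-1,1]$, define the following functions of $x\in\mathbb R$:
\[
T^+_u(x)\triangleq\tfrac{1+u}2\,\varphi(x+a(1-u)),\qquad
T_u(x)\triangleq T^+_u(x)+\tfrac{1-u}2\,\varphi(x-a(1+u)).
\]
We write $\|f\|_*=\int|f|\,dx+\sup|f|$.

\begin{proposition}\label{swap}
For $m\in[0,1)$, the function $\Upsilon_{a,m}\triangleq\max(0,\ T^+_{-m}-T^+_m,\ T_{-m}-T_m)$ satisfies $\|\Upsilon_{a,m}\|_*\le Cm\min(a,a^3)$, where $C$ is an absolute constant.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appswap}.
\end{IEEEproof}

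\begin{theorem}\label{binary}
For binary symmetric sensors under individual constraints, $\Pc\le(1+C\gamma)\Pf$, where $C$ depends only on $\min_i\epsilon_i$ and $\pmin$.
\end{theorem}
\begin{IEEEproof}
Write $\sigma_i=2X_i-1$ and $S(\sigma)=\sum_ia_i\sigma_i$. Put
\[
s^2=1+\sum_ia_i^2(1-m_i^2),\qquad K_c=\sqrt{p_0p_1}\,e^{\lambda^2/2}\prod_i\frac{\cosh(\ell_i-\lambda a_i)}{\cosh\ell_i}.
\]
In this proof, $\mu$ and $\nu$ are the product laws under which $\sigma_i$ has mean $-m_i$ and $m_i$, respectively. Fix any scheme, with error probability $P_e$.

\emph{Step 1: The order of $P_e$.}
The Cauchy--Schwarz inequality gives $r_i(0)+r_i(1)\le2A_i$. At each time, subtract from each input the midpoint of its two possible values. This midpoint is determined by the past outputs, so every terminal can add it back. We obtain an equivalent scheme with $r_i\equiv A_i$, which is feasible for the uniform prior with budgets $A_i^2$.

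For that problem take $\alpha=\frac12$, $\theta=2\lambda$ and $g_i=2\lambda a_i\sigma_i$. The tilted laws are $\mu$ and $\nu$, and (a)--(c) hold with $\kappa_i=m_i/(\lambda a_i)$ and $t=b=0$. Also $\osc g_i\le4\ell$, $s_0=2\lambda s$ and $K\ge K_c$. So the proof of Theorem~\ref{main} applies. Returning to the true prior multiplies the error probability by at least $2\pmin$, and thus
\begin{equation}\label{order}
P_e\ge cK_c/(1+\lambda s).
\end{equation}

\emph{Step 2: Every scheme acts as a monotone threshold.}
Let $\vartheta(\sigma)=S(\sigma)-\Phi^{-1}(\psi(\sigma))$, with infinite values allowed. The rule that decides 1 when $S(\sigma)+Z>\vartheta(\sigma)$ has the same function $\psi$ as the scheme, and hence the same error probability. By Proposition~\ref{twopoint}, $\vartheta$ is non-decreasing in every coordinate with $a_i=A_i$. This includes every coordinate with $m_i>0$.

Completing the square, the joint densities of $(X,\sigma,S+Z)$ at $(0,\sigma,y)$ and $(1,\sigma,y)$ are
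\[
K_ce^{-\lambda(y-y^*)}\mu(\sigma)\,\varphi(S+\lambda-y)\qquad\text{and}\qquad K_ce^{\lambda(y-y^*)}\nu(\sigma)\,\varphi(S-\lambda-y).
\]
For $y>y^*$, the thresholds $y^*$ and $\vartheta$ give different decisions exactly on $B_y=\{\sigma:\vartheta(\sigma)\ge y\}$. This range of $y$ therefore contributes at most
\begin{equation}\label{gain}
K_c\int_{y^*}^\infty e^{-\lambda(y-y^*)}\Big(\E_\mu[\mathbf 1_{B_y}\varphi(S+\lambda-y)]-\E_\nu[\mathbf 1_{B_y}\varphi(S-\lambda-y)]\Big)dy
\end{equation}
to $\Pc-P_e$.

\emph{Step 3: Changing one sensor at a time.}
Both expectations in \eqref{gain} have the form $\E[\mathbf 1_{B_y}\varphi(S-\E S-y)]$. Pass from $\mu$ to $\nu$ one coordinate at a time. Nothing changes at a coordinate with $m_i=0$. If $m_i>0$, condition on the other coordinates, and let $S^{(i)}$ be the centered version of $\sum_{j\ne i}a_j\sigma_j$ under the current law. By monotonicity, the set of values of $\sigma_i$ that put $\sigma$ in $B_y$ is $\emptyset$, $\{1\}$ or $\{-1,1\}$. The expectation therefore drops by at most $\E\Upsilon_i(S^{(i)}-y)$, where $\Upsilon_i=\Upsilon_{a_i,m_i}$.

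The variance of $S^{(i)}$ is $\tilde s_i^2=\sum_{j\ne i}a_j^2(1-m_j^2)$. Proposition~\ref{smooth} with $\alpha=\frac12$ gives $\sup_z\E e^{-\lambda|S^{(i)}-z|}\le C/(1+\lambda\tilde s_i)$. Hence
\[
\int e^{-\lambda|y-y^*|}\,\E\Upsilon_i(S^{(i)}-y)\,dy\le\min\Big\{\frac{2\sup\Upsilon_i}{\lambda},\ \frac{C\int\Upsilon_i}{1+\lambda\tilde s_i}\Big\}\le\frac{C\|\Upsilon_i\|_*}{1+\lambda s},
\]
where the last step uses $\lambda s\le\lambda+\ell+\lambda\tilde s_i$. By Proposition~\ref{swap}, \eqref{gain} is at most $C\gamma K_c/(1+\lambda s)$. The range $y<y^*$ obeys the same bound, after reversing all signs and exchanging the hypotheses. With \eqref{order}, this gives $\Pc-P_e\le C\gamma P_e$.
\end{IEEEproof}

Suppose that $\min_i\epsilon_i$ and $\pmin$ stay bounded away from zero. By \eqref{gamma}, the clipped allocation is then always within a constant factor of $\Pf$. The factor tends to one if $\lambda\to0$, if $\lambda\to\infty$, or if the largest amplitude becomes small relative to the noise. This remains true when the error probability is exponentially small in $N$.

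\section{Comparison to Orthogonal Signaling}\label{ortho}
The two sensor simulations of \cite{STA} favor one dimensional signaling over orthogonal channels. With four sensors the order can be reversed by any factor. This also shows that the constant in Setting A must depend on $w$.

\begin{proposition}\label{counter}
Let $p_0=p_1$. Take four binary symmetric sensors with crossover probabilities $(\epsilon^2,\epsilon,\epsilon,\epsilon)$ and individual budgets $\En_i=3\ln(1/\epsilon)$. As $\epsilon\to0$, antipodal signaling on four orthogonal channels has error probability $O(\epsilon^3)$, whereas $P_e^{\mathrm{1D}}\ge\epsilon^{19/8+o(1)}$.
\end{proposition}
\begin{IEEEproof}
Let $A^2=3\ln(1/\epsilon)$, and give the sensors weights $2,1,1,1$. For a sign vector $u$, let $c_-(u)$ and $c_+(u)$ be the total weights of its negative and positive entries. Then $Q(u)=\Theta(\epsilon^{c_-(u)})$ and $P(u)=\Theta(\epsilon^{c_+(u)})$.

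With orthogonal signaling and optimal detection, the error probability is at most
\[
\sum_{u,v}\int\min\{\epsilon^{c_+(u)}\varphi_4(z-Au),\ \epsilon^{c_-(v)}\varphi_4(z-Av)\}\,dz .
\]
A term with $u=v$ is at most $\epsilon^3$, since $c_+(u)$ and $c_-(u)$ are integers with sum 5. If $u$ and $v$ differ in $d\ge1$ places, then $c_+(u)+c_-(v)\ge5-2d$. Bounding the minimum by the geometric mean, the term is at most $\epsilon^{(5-2d)/2}e^{-dA^2/2}=\epsilon^{(5+d)/2}\le\epsilon^3$.

Up to translation, a one dimensional scheme sends $\sum_ia_i\sigma_i$ with real $a_i$ satisfying $|a_i|\le A$. Each of the following pairs has $c_+(u)\le2$ and $c_-(v)\le2$:
\[
\begin{array}{c|c|c}
u&v&\text{distance between the signals}\\\hline
(-,+,+,-)&(+,+,+,-)&2|a_1|\\
(+,-,-,-)&(+,+,-,-)&2|a_2|\\
(-,-,+,-)&(+,+,+,-)&2|a_1+a_2|\\
(-,+,+,-)&(+,-,+,-)&2|a_1-a_2|
\end{array}
\]
Two of these distances are $2\min(|a_1|,|a_2|)$ and $2\big||a_1|-|a_2|\big|$. Their sum is at most $2A$, so some pair is at distance at most $A$. That pair alone contributes at least $c\,\epsilon^2\Phi(-A/2)=\epsilon^{19/8+o(1)}$ to the error probability of any detector.
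\end{IEEEproof}

\section{Conclusions and Future Work}\label{concl}
For conditionally independent sensors with bounded log-likelihood ratios, one channel use and a threshold attain the minimum error probability up to a factor that depends only on the bound. With a fixed total energy and prior, the boundedness assumption can be dropped, and the ratio to the best scheme without feedback tends to one as the error probability vanishes. For the binary model of \cite{STA}, a near-optimal allocation for any $N$ requires solving only the scalar equation in \eqref{clip}.

Several questions remain. We have not optimized the constants, and the proofs do not give useful numerical guarantees for small networks. The proof of Theorem~\ref{main} gives a factor that is doubly exponential in $w$, while Proposition~\ref{counter} only forces exponential growth. We do not know whether \eqref{exact} continues to hold with feedback. Feedback under a constraint on expected energy alone lies outside our model, as do fading and conditionally dependent observations.

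\appendices
\section{Proof of Proposition~\ref{kkt}}\label{appkkt}
\emph{Existence.} H\"older's inequality gives $M_{0,i}^\beta M_{1,i}^\alpha\ge\int e^{\alpha L_i}dP_i\ge\int\min(dP_i,dQ_i)>0$. Along a minimizing sequence, $\alpha$ therefore stays in a compact subset of $(0,1)$, $\theta$ is bounded, and each $g_i$ is bounded in $L^2(\rho_i)$. Pass to a subsequence on which $\alpha$ and $\theta$ converge and the $g_i$ converge weakly. The limit is feasible. The maps $g\mapsto\int e^gdP_i$ and $g\mapsto\int e^gdQ_i$ are convex and, by Fatou's lemma, lower semicontinuous. They are thus weakly lower semicontinuous, and the limit is a minimizer. Centering $g_i$ leaves $K$ unchanged and does not increase $\|g_i\|$.

If $\theta=0$, then all $g_i=0$. Taking instead $g_i=\theta f_i$ with small $\theta>0$, where the $f_i$ are bounded and feasible with $\int f_i\,d(Q_i-P_i)>0$, decreases $K$. So $\theta>0$.

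\emph{Variation of the $g_i$.} Fix $\alpha$ and $\theta$, and move $(g_i)$ along a segment toward a bounded feasible $(\tilde g_i)$. The difference quotients of the exponentials are monotone. By monotone convergence, the one-sided derivative of $\ln K$ is
\[
\alpha\beta\sum_i\Big(\int(\tilde g_i-g_i)\,d\mu_i+\int(g_i-\tilde g_i)\,d\nu_i\Big),
\]
with each integral in $[-\infty,\infty)$. This derivative is non-negative, so all the integrals are finite and
\[
\sum_i\int\tilde g_i\,d(\nu_i-\mu_i)\le\sum_i\int g_i\,d(\nu_i-\mu_i).
\]
Hence $d(\nu_i-\mu_i)/d\rho_i\in L^2(\rho_i)$, and $(g_i)$ maximizes this linear functional over the feasible set. That set is a product of balls or a single ball. The equality case of the Cauchy--Schwarz inequality gives $d\nu_i-d\mu_i=\kappa_ig_i\,d\rho_i$ with $\kappa_i\ge0$, and the constraint is active whenever $\kappa_i>0$. Under the total constraint, all $\kappa_i$ equal one number $\kappa$.

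\emph{Oscillation.} Let $c_i=\ln(M_{1,i}/M_{0,i})$, so that $\ln(d\nu_i/d\mu_i)=L_i-c_i-g_i$. This function vanishes if $\kappa_i=0$, and otherwise has the sign of $g_i$. In both cases $g_i$ lies between 0 and $L_i-c_i$. Since $g_i$ is centered, $\osc g_i\le\osc L_i$. It also follows that $\int e^{xg_i}dP_i$ and $\int e^{-xg_i}dQ_i$ are finite for $x\in[0,1]$, and hence smooth for $x\in(0,1)$.

\emph{Variation of the scale and of $\alpha$.} Multiplying $\theta$ and all $g_i$ by a common factor preserves feasibility. Differentiating $\ln K$ in this factor gives $\theta^2+\E_\mu G-\E_\nu G=0$, which is (b). Under the total constraint, (b) forces $\kappa>0$ and then $\kappa=1/\En$, completing (a). Differentiating $\ln(K/(\alpha\beta))$ in $\alpha$ gives $\beta\E_\mu G+\alpha\E_\nu G-t-b=0$. With (b), this is (c).

\emph{The second bound in (d).} Under the total constraint, $\int g_i^+d\rho_i=\En\int d(\nu_i-\mu_i)^+\le\En$. Hence $\int g_i\,dQ_i\le\En/\pmin$, and Jensen's inequality gives $M_{1,i}\ge e^{-\En/\pmin}$. Where $g_i>0$,
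\[
g_i\le\En\,\frac{d\nu_i}{d\rho_i}\le\frac{\En}{\pmin M_{1,i}}\le\frac{\En}{\pmin}e^{\En/\pmin}.
\]
The bound on $-g_i$ is symmetric.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{smooth}}\label{appsmooth}
Since $e^{-1}\le k(b)$ and $k\le1$, we may assume $s>0$. We use the Berry--Esseen theorem, whose constant for independent summands is less than 1 \cite{vanBeek}. After splitting the Gaussian summands into arbitrarily small pieces, it shows that the distribution function of $Y$ is within $w/s$ of that of $\mathcal N(\E Y,s^2)$. The function $k$ has total variation 2, so
\[
\E k(Y)\le\min\Big(1,\ \frac1{\sqrt{2\pi}\,\alpha\beta s}+\frac{2w}s\Big)\le\frac{C}{1+\alpha\beta s}.
\]

Now let $\E Y=b$. By reflection we may assume $\alpha\le\beta$. Put $a=24w$. Since $k(x+y)\ge k(x)k(y)$, we have $k(Y)\ge e^{-1-a}$ whenever $-a\le Y-b\le a/\alpha$. If $s\le a/2$, this event has probability at least $3/4$ by Chebyshev's inequality. If $s>a/2$, we use $\Phi(x)-\frac12\ge\frac13\min(1,x)$ for $x\ge0$. The probability is then at least
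\[
\frac13\min\Big(1,\frac a{\alpha s}\Big)-\frac{2w}s\ge\frac16\min\Big(1,\frac a{\alpha s}\Big)\ge\frac1{6(1+\alpha\beta s)},
\]
where the last step uses $a\ge2\ge1/\beta$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{swap}}\label{appswap}
The derivatives of $T_u^+$ and $T_u$ in $u$ have $\|\cdot\|_*$-norm at most $C(1+a)$. This proves the claim for $a\ge1$, so assume $a<1$. With $z=x+a$,
\[
T^+_{-m}(x)-T^+_m(x)=-\varphi(z)\,e^{-a^2m^2/2}\big(\sinh(amz)+m\cosh(amz)\big).
\]
This is positive only if $\tanh(am|z|)>m$, which requires $a|z|>1$. In that case it is at most $am|z|\cosh(z)\varphi(z)\le ma^3|z|^3\cosh(z)\varphi(z)$. So its positive part has norm at most $Cma^3$.

For the other term,
\[
\frac{\partial T_u}{\partial u}=\frac12\big[\varphi(x+a(1-u))-\varphi(x-a(1+u))\big]
-\frac a2\big[(1+u)\varphi'(x+a(1-u))+(1-u)\varphi'(x-a(1+u))\big].
\]
Expand about $x$ by Taylor's formula with integral remainder. The first part is $a\varphi'-a^2u\varphi''$ and the second is $-a\varphi'$, up to remainders of norm at most $Ca^3$. The surviving term $-a^2u\varphi''$ integrates to zero over $u\in[-m,m]$. Hence $\|T_{-m}-T_m\|_*\le Cma^3$.\hfill$\blacksquare$

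\end{document}
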